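# Lower bounds for decomposition of two-stage stochastic linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note proves lower bounds on the number of main iterations of decomposition methods for two-stage stochastic linear programs. The only restriction on a method is that it carries at most $S$ bits from one scenario to the next. Below, $n$ is the first-stage dimension, $C$ is an absolute constant, and problems are normalized.

If $n\ge C\epsilon^{-3}\log(S/\epsilon)$, then $\Omega(1/\epsilon)$ iterations are needed, even with two scenarios. In this range the $O(1/\epsilon)$ bound that Ahmed [1] obtains by smoothing is therefore optimal. With simple recourse, $\Omega((n/\log^2S)^{1/3}\log\frac1\epsilon)$ iterations are needed if $\epsilon\le S^{-C}$, $n\ge C\log^2S$ and $S\ge n\log\frac1\epsilon$. Exact solution with $K\ge S^C$ scenarios needs $\Omega(n\log K/\log S)$ iterations if $S\ge n\log K$. The last bound also holds for streaming linear programming, where it matches Clarkson's algorithm once $S\ge(n\log K)^C$.

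## 1 Introduction

The subject of this note is the two-stage problem with $K$ scenarios

$$\min\Big\{f(x)=c^\top x+\sum_{j=1}^Kp_jQ(x,\xi_j):\ x\in X\Big\},\tag{1}$$

where $p_j$ is the probability of $\xi_j=(q_j,h_j,T_j)$ and

$$Q(x,\xi)=\min\{q^\top y:\ Wy=h+Tx,\ y\ge0\}.\tag{2}$$

All problems below have complete recourse and non-empty dual sets $\Pi(q)=\{\pi:W^\top\pi\le q\}$, so that

$$Q(x,\xi)=\max\{\pi^\top(h+Tx):\ \pi\in\Pi(q)\}.\tag{3}$$

Norms are Euclidean for vectors and spectral for matrices, and logarithms are natural. We call (1) *normalized* if $X$ is the unit ball of $\mathbb R^n$, $\|c\|\le1$, $\|T_j\|\le1$, and every $\Pi(q_j)$ lies in the unit ball. It has *simple recourse* if $W=(1,-1)$ and $q_j=(1,0)^\top$, that is, $Q(x,\xi_j)=(h_j+T_jx)_+$.

Ahmed [1] applied Nesterov's smoothing [14] to (3). For a normalized problem, his method finds an $\epsilon$-optimal solution in $O(1/\epsilon)$ main iterations, whatever the number of scenarios. (The Hoffman constant in [1] serves to bound the radius of the dual sets, which we normalize directly.) Each main iteration visits all scenarios and accumulates one gradient. A method could accumulate much more: Hessians, higher derivatives, cuts at many points, or a sample of scenarios. We ask how far any such method can reduce the number of main iterations.

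The known lower bounds do not settle this. Those for first-order, proximal and parallel oracles [12, 13, 16, 18] restrict what a method may compute from the data. Arjevani and Shamir [3] prove an $\Omega(1/\epsilon)$ bound on communication rounds under a linear-span assumption on the iterates. Bounds on total communication [17] need no such assumption, but they are polynomial in $n$ and say nothing about rounds when messages are longer. For streaming linear programming, the bounds in [4, 6, 9] concern fixed dimension. Clarkson's algorithm [7] takes $O(n\log K/\log S)$ passes for $K$ constraints and $S\ge(n\log K)^C$ bits of memory [4]. To our knowledge, the factor $n$ was not known to be necessary.

We allow arbitrary computation and bound only the message length $S$. Theorem 3.2 shows that smoothing is optimal in high dimension, even against messages of $\exp(\Omega(n\epsilon^3))$ bits. Its two scenarios have large second stages, as they must, since otherwise a scenario would fit in one message. Theorems 3.3 and 3.4 treat many scenarios with one second-stage row each. They give bounds polynomial in $n$ for high accuracy and for exact solution. Theorem 3.5 treats the worst-case objective.

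All four results come from one construction. It starts from a chain of terms that telescope, split into odd and even links as in [3]. Each link is hidden among many false links, so that following the chain amounts to pointer chasing [15, 19]. The links are labelled by nearly equidistant vectors, as in the low-rank approximation of the greater-than matrix [2]. The chain is then traversed back and forth at finer and finer scales, which reuses the same variables. Nested scales also appear in [4, 6, 12].

## 2 Summary of the communication framework

There is a master, and there is one solver for each scenario. The data $c$, $X$, $W$ and $p_1,\dots,p_K$ are known to all, while $\xi_j$ is known only to solver $j$. Every participant has unlimited computing power, access to shared random bits, and unlimited private memory that persists between iterations. Let $S\ge2$ be an integer.

**Decomposition scheme with $S$-bit messages.**

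1. The master forms a message of at most $S$ bits.

2. For $j=1,\dots,K$, solver $j$ receives the current message and replaces it by a message of at most $S$ bits.

3. The master receives the last message, and either outputs a point of $X$ or returns to step 1.

One execution of steps 1–3 is a *main iteration*. A scheme *has accuracy $\epsilon$* on a class of problems if, on each problem, its output is $\epsilon$-optimal with probability at least $2/3$. Main iterations are counted in the worst case.

The model covers finite-precision versions of the single-cut L-shaped method, bundle methods, progressive hedging and interior-point decomposition. It also covers every multi-pass streaming algorithm with $S$ bits of memory. The method of [1] fits with $S=O(n\log(nK/\epsilon))$, because Nesterov's scheme tolerates small gradient errors [8].

Write $[m]=\{1,\dots,m\}$. In the *pointer-chasing problem*, Alice holds a map $a:[m]\to[m]$ and Bob holds a map $b:[m]\to[m]$. Define

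$$z_0=1,\qquad z_i=a(z_{i-1})\ \text{ for odd }i,\qquad z_i=b(z_{i-1})\ \text{ for even }i.\tag{4}$$

The following result of Yehudayoff sharpens one of Nisan and Wigderson [15].

**Theorem 2.1** [19] *There is an absolute constant $c_0>0$ with the following property. Let $m$ be even. Suppose that a randomized protocol has fewer than $N$ messages, that Bob speaks first, and that for every $(a,b)$ the last message gives the parity of $z_N$ with probability at least $2/3$. Then the protocol sends at least $c_0m/N-N\log_2m$ bits in the worst case.*

Fix an integer $C_0\ge5$ such that $c_0m/N-N\log_2m>NS$ whenever $N,S\ge2$ and $m\ge(NS)^{C_0}$.

**Lemma 1** *Let $N\ge2$, and let $m\ge(NS)^{C_0}$ be even. Consider a family of problems indexed by $(a,b)$ that differ only in their scenarios. Suppose that a fixed initial segment of the scenarios depends only on $a$, and that the rest depend only on $b$. Suppose also that a fixed coordinate of every $\epsilon$-optimal solution has sign $(-1)^{z_N}$. Then a scheme with $S$-bit messages and accuracy $\epsilon$ on this family needs more than $N/2-1$ main iterations.*

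**Proof:** Alice simulates the solvers of the initial segment. Bob simulates the other solvers and the master. A main iteration then takes one message from Bob and one from Alice. At the end, Bob announces the sign of the fixed coordinate. With at most $N/2-1$ main iterations, this protocol has at most $N-1$ messages and at most $NS$ bits, contrary to Theorem 2.1. □

## 3 Lower bounds for two-stage stochastic linear programs

We first encode (4) in a piecewise linear convex function. Let $k\ge1$, let $r\ge1$ be odd, and put $N=kr$. Take a *dictionary* $w_1,\dots,w_m\in\mathbb R^d$ such that, for some $\gamma>0$ and $\kappa\ge1$,

$$\|w_i\|\le1,\qquad\gamma\le\|w_i-w_j\|^2\le\kappa\gamma\quad(i\ne j).\tag{5}$$

Set

$$\rho=\kappa\Big(1+\frac1k\Big),\qquad\omega=\frac{\gamma}{\rho^{k-1}},\qquad\delta=\frac{\omega}{88k},\qquad\beta=\frac{\omega\,\delta^{2r-2}}4.\tag{6}$$

Since $\gamma\le4$, we have $\delta\le1/22$ and $\beta\le1$.

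Write $z_1,\dots,z_N$ in an array with $r$ rows and $k$ columns, filling odd rows from left to right and even rows from right to left. Column $t$ is a word $\sigma_t^*\in[m]^r$, with letters

$$\sigma_t^*(l)=\begin{cases}z_{(l-1)k+t},&l\text{ odd},\\ z_{lk+1-t},&l\text{ even}.\end{cases}$$

In particular, $\sigma_k^*(r)=z_N$. For $t=0,\dots,k$, let $\phi_t=a$ if $t$ is even and $\phi_t=b$ if $t$ is odd. The following sets describe the local rules that the array obeys.

- $R_0$ consists of the words $\tau$ with $\tau(1)=\phi_0(1)$ and $\tau(l)=\phi_0(\tau(l-1))$ for all odd $l\ge3$.

- For $0<t<k$, $R_t$ consists of the pairs of words $(\sigma,\tau)$ with $\tau(l)=\phi_t(\sigma(l))$ for all odd $l$ and $\sigma(l)=\phi_t(\tau(l))$ for all even $l$.

- $R_k$ consists of the words $\sigma$ with $\sigma(l)=\phi_k(\sigma(l-1))$ for all even $l$.

By (4), we have $\sigma_1^*\in R_0$, $(\sigma_t^*,\sigma_{t+1}^*)\in R_t$ and $\sigma_k^*\in R_k$. We call these the *true* elements. The set $R_t$ depends only on $\phi_t$. Its size is at most $m^r$ and does not depend on $(a,b)$.

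For a word $\sigma$, define the points $P_l(\sigma)=\sum_{i=1}^l\delta^{i-1}w_{\sigma(i)}$, with $P_0(\sigma)=0$. For $1\le t\le k$, let $\alpha_{t,l}=\rho^{-(t-1)}$ if $l$ is odd and $\alpha_{t,l}=\rho^{-(k-t)}$ if $l$ is even. These weights decrease in the direction in which row $l$ is filled. For $u\in\mathbb R^d$, put

$$\Lambda_{t,\sigma}(u)=\sum_{l=1}^r(-1)^{l-1}\alpha_{t,l}\Big[\|u-P_{l-1}(\sigma)\|^2-\|u-P_l(\sigma)\|^2\Big].\tag{7}$$

The quadratic terms cancel, so $\Lambda_{t,\sigma}$ is affine. Its gradient has norm at most $2/(1-\delta)\le3$.

Finally, for $v=(v_1,\dots,v_k,s)\in(\mathbb R^d)^k\times\mathbb R$, define

$$\begin{aligned}
g_0(v)&=\max\{-\Lambda_{1,\tau}(v_1):\ \tau\in R_0\},\\
g_t(v)&=\max\{\Lambda_{t,\sigma}(v_t)-\Lambda_{t+1,\tau}(v_{t+1}):\ (\sigma,\tau)\in R_t\}\qquad(0<t<k),\\
g_k(v)&=\max\{\Lambda_{k,\sigma}(v_k)+\beta\,|s-(-1)^{\sigma(r)}|:\ \sigma\in R_k\},
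\end{aligned}\tag{8}$$

and $G=g_0+\dots+g_k$. Each $g_t$ is a maximum of affine functions, which we call its *pieces*. An element of $R_k$ gives two pieces, so there are at most $(k+2)m^r$ pieces in all.

**Lemma 2** *Let the words $\sigma$ and $\tau$ agree in their first $l-1$ letters, where $1\le l\le r$, and let $u=P_r(\sigma)$. Then*

$$\Lambda_{t,\sigma}(u)-\Lambda_{t,\tau}(u)=(-1)^{l-1}\delta^{2l-2}\Big(\alpha_{t,l}\|w_{\sigma(l)}-w_{\tau(l)}\|^2+e\Big),\qquad|e|\le44\delta.$$

**Proof:** The first $l-1$ terms of (7) are the same for both words. Put $w=w_{\sigma(l)}-w_{\tau(l)}$ and write $u-P_l(\sigma)=\delta^{l-1}u'$. Then $\|w\|\le2$, $\|u'\|\le2\delta$ and $u-P_l(\tau)=\delta^{l-1}(u'+w)$. The $l$-th terms therefore differ by

$$(-1)^{l-1}\alpha_{t,l}\,\delta^{2l-2}\big(\|w\|^2+2w^\top u'\big),$$

and $|2w^\top u'|\le8\delta$.

Now let $i>l$, and let $\nu$ be either word. The $i$-th bracket in (7) equals

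$$2\delta^{i-1}w_{\nu(i)}^\top\big(u-P_{i-1}(\nu)\big)-\delta^{2i-2}\|w_{\nu(i)}\|^2.$$

Both $u$ and $P_{i-1}(\nu)$ lie within $2\delta^{l-1}$ of $P_{l-1}(\sigma)$. Hence the bracket is at most $9\delta^{i+l-2}$ in absolute value. The sum of these bounds over $i>l$ and both words is at most $36\delta^{2l-1}$. All weights are at most 1, and the claim follows. □

**Theorem 3.1** *For all $v$,*

$$G(v)\ge\beta\,|s-(-1)^{z_N}|.\tag{9}$$

*The point $v^*$ with $v_t^*=P_r(\sigma_t^*)$ and $s^*=(-1)^{z_N}$ satisfies*

$$G(v^*)=0,\qquad\|v^*\|^2\le4k+1,\qquad|g_t(v^*)|\le4\quad(0\le t\le k).$$

*In particular, $\min G=0$, and $G(v)<\beta$ implies that $s$ has sign $(-1)^{z_N}$.*

**Proof:** Select the true element in each maximum in (8). The $\Lambda$-terms cancel in pairs, which gives (9). To obtain $G(v^*)=0$, we show that the true elements attain all the maxima at $v^*$. Write

$$\Delta_t(\sigma)=\Lambda_{t,\sigma_t^*}(v_t^*)-\Lambda_{t,\sigma}(v_t^*).$$

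Note that $\alpha_{t,l}\gamma\ge\omega$ for all $t,l$, and that $44\delta\le\omega/2$. Take an element of $R_t$ other than the true one, and let $l$ be the first position at which the two differ.

Suppose that $0<t<k$, and call the element $(\sigma,\tau)$. We need $\Delta_t(\sigma)-\Delta_{t+1}(\tau)\ge0$. If $l$ is odd, then $\sigma(l)\ne\sigma_t^*(l)$, because $\sigma(l)$ determines $\tau(l)$. Also $\alpha_{t,l}=\rho\,\alpha_{t+1,l}$. Lemma 2 and (5) give

$$\begin{aligned}
\Delta_t(\sigma)-\Delta_{t+1}(\tau)&\ge\delta^{2l-2}\big(\alpha_{t,l}\gamma-\alpha_{t+1,l}\kappa\gamma-88\delta\big)\\
&=\delta^{2l-2}\big(\alpha_{t+1,l}\gamma\kappa/k-\omega/k\big)\ \ge\ 0.
\end{aligned}$$

If $l$ is even, then $\tau(l)\ne\sigma_{t+1}^*(l)$ and $\alpha_{t+1,l}=\rho\,\alpha_{t,l}$. The sign in Lemma 2 is reversed, so

$$\Delta_t(\sigma)-\Delta_{t+1}(\tau)\ge\delta^{2l-2}\big(\alpha_{t+1,l}\gamma-\alpha_{t,l}\kappa\gamma-88\delta\big)\ge0.$$

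Suppose that $t=0$, and call the element $\tau$. Each of its letters in an odd position is determined by the earlier letters, so $l$ is even. Hence $-\Delta_1(\tau)\ge\delta^{2l-2}(\omega-44\delta)\ge0$, as required.

Suppose that $t=k$, and call the element $\sigma$. Now the letters in even positions are determined by the earlier ones, so $l$ is odd. Hence

$$\Delta_k(\sigma)\ge\delta^{2l-2}(\omega-44\delta)\ge2\beta\ge\beta\,|s^*-(-1)^{\sigma(r)}|.$$

Thus the true elements attain all the maxima, and $G(v^*)=0$.

For the remaining bounds, note that $\|v_t^*-P_l(\sigma_t^*)\|\le\delta^l/(1-\delta)$ for $0\le l\le r$. Taking $l=0$ gives $\|v_t^*\|\le2$. By (7),

$$|\Lambda_{t,\sigma_t^*}(v_t^*)|\le\sum_{l\ge1}\frac{\delta^{2l-2}}{(1-\delta)^2}\le2,$$

and therefore $|g_t(v^*)|\le4$. □

The weights fall by a factor $\rho^{k-1}$ along a row. To keep $\beta$ large, we need a dictionary with $\kappa$ close to 1. The following standard estimate supplies one.

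**Lemma 3** *If $0<\theta\le1/2$ and $d>4\theta^{-2}\log m$, then there is a dictionary in $\mathbb R^d$ with $\gamma\ge1$ and $\kappa\le e^{3\theta}$.*

**Proof:** Draw the $w_i$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, some pair has $|w_i^\top w_j|>\theta$ with probability at most $m^2e^{-d\theta^2/2}<1$. Otherwise (5) holds with $\gamma=2(1-\theta)$ and $\kappa=(1+\theta)/(1-\theta)\le e^{3\theta}$. □

In the remaining statements, $C$ denotes a sufficiently large absolute constant.

**Theorem 3.2** *Let $0<\epsilon\le1/C$ and $n\ge C\epsilon^{-3}\log(S/\epsilon)$. A scheme with $S$-bit messages and accuracy $\epsilon$ on normalized problems with $n$ first-stage variables needs at least $1/(C\epsilon)$ main iterations. This holds already for two equally likely scenarios that differ only in $h$, with a second stage of size polynomial in $n$, $S$ and $1/\epsilon$.*

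**Proof:** Take $r=1$, $k=\lfloor1/(2300\epsilon)\rfloor$ and $m=2(kS)^{C_0}$. Apply Lemma 3 with $\theta=1/(2k)$ and $d=\lfloor16k^2\log m\rfloor+1$. Then $\rho^{k-1}\le e^{5/2}<13$, so $\beta\ge1/52$. The hypothesis on $n$ gives $kd+1\le n$. We regard $G$ as a function on $\mathbb R^n$ that ignores any extra coordinates.

Let $\mathcal L_t$ list the zero function and all functions $x\mapsto\ell(3\sqrt k\,x)$, where $\ell$ is a piece of $g_t$ for some choice of $(a,b)$. This list does not depend on $(a,b)$, and it has $O(m^2)$ members. With $\eta=1/(22k)$, take the second-stage problem

$$\min\Big\{\eta\sum_{t=0}^k\zeta_t:\ \ u=x,\quad\zeta_t-\nabla\ell^\top u\ge\ell(0)-M_{t,\ell}\quad(0\le t\le k,\ \ell\in\mathcal L_t)\Big\}.\tag{10}$$

Splitting the free variables $u,\zeta$ and adding slacks puts (10) in the form (2). The recourse is complete, $\|T\|=1$, and the numbers $M_{t,\ell}$ appear only in $h$.

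In the first scenario, set $M_{t,\ell}=0$ if $t$ is even and $\ell$ comes from an actual piece of $g_t$, or if $t$ is odd and $\ell$ is the zero function. Give all other $M_{t,\ell}$ a fixed value so large that their constraints are redundant for $x\in X$. Define the second scenario by exchanging even and odd. The first scenario depends only on $a$, and the second only on $b$. With $c=0$,

$$f(x)=\frac{G(3\sqrt k\,x)}{44k}\qquad(x\in X).$$

To check the normalization, consider a dual feasible point $(\pi_0,\lambda)$ of (10). It satisfies

$$\lambda\ge0,\qquad\sum_{\ell\in\mathcal L_t}\lambda_{t,\ell}=\eta\quad(0\le t\le k),\qquad\pi_0=\sum_{t,\ell}\lambda_{t,\ell}\nabla\ell.$$

Each block $v_t$ occurs in only two of the functions (8), and $s$ occurs in one. A sum of one gradient from each list therefore has norm at most $3\sqrt k\sqrt{36k+1}\le21k$. The vector $\pi_0/\eta$ is a convex combination of such sums. Hence

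$$\|\pi_0\|^2+\|\lambda\|^2\le\eta^2(441k^2+k+1)\le1.$$

By Theorem 3.1, $v^*/(3\sqrt k)\in X$, and the optimal value is zero. An $\epsilon$-optimal $x$ satisfies $G(3\sqrt k\,x)\le44k\epsilon<1/52\le\beta$. Its $s$-coordinate therefore has sign $(-1)^{z_k}$. By Lemma 1, more than $k/2-1$ main iterations are needed. □

Next we give each piece its own scenario.

**Lemma 4** *Let $N=kr\ge2$, and let $m\ge(NS)^{C_0}$ be even. Take a dictionary (5), and let $n\ge k(d+1)+2$. There is a family of normalized problems with simple recourse and $K\le(k+2)m^r$ equally likely scenarios on which every scheme with $S$-bit messages and accuracy $\epsilon<\beta/(35kK)$ needs more than $N/2-1$ main iterations.*

**Proof:** Introduce variables $\zeta_0,\dots,\zeta_k$, and put

$$H(v,\zeta)=\sum_{t=0}^k\Big[\zeta_t+\sum_{\ell\text{ piece of }g_t}\big(\ell(v)-\zeta_t\big)_+\Big].$$

The $t$-th bracket is at least $g_t(v)$, with equality at $\zeta_t=g_t(v)$. Thus $H\ge G$, and $H$ vanishes at the point $(v^*,\zeta^*)$ with $\zeta_t^*=g_t(v^*)$. By Theorem 3.1,

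$$\|(v^*,\zeta^*)\|^2\le4k+1+16(k+1)\le37k.\tag{11}$$

Let $K$ be the number of pieces, and define $f(x)=H(7kx)/(35kK)$, again ignoring any extra coordinates. Each function $\ell(v)-\zeta_t$ has a gradient of norm at most 5. Hence $f$ is the objective of a normalized problem with simple recourse and one scenario per piece. Its optimal value is zero by (11). Every $\epsilon$-optimal $x$ has $H(7kx)<\beta$, so its $s$-coordinate has sign $(-1)^{z_N}$. List the scenarios with even $t$ first, and apply Lemma 1. □

**Theorem 3.3** *Let $S\ge n\log(1/\epsilon)$, $n\ge C\log^2S$ and $0<\epsilon\le S^{-C}$. Consider normalized problems with simple recourse, $n$ first-stage variables and at most $1/\epsilon$ scenarios. A scheme with $S$-bit messages and accuracy $\epsilon$ on these problems needs at least*

$$\frac1C\Big(\frac n{\log^2S}\Big)^{1/3}\log\frac1\epsilon$$

*main iterations.*

**Proof:** Let $m=2S^{2C_0}$ and $L=\log m=\Theta(\log S)$. For large $C$, the hypotheses give $n\ge512L^2$ and $\epsilon\le m^{-9}$. Choose

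$$k=\Big\lfloor\tfrac12(nL)^{1/3}\Big\rfloor,\qquad\theta=\frac Lk,\qquad d=\Big\lfloor\frac{4k^2}L\Big\rfloor+1,$$

and let $r$ be the largest odd integer with $m^{-9r}\ge\epsilon$. Then

$$k\ge\tfrac14(nL)^{1/3}\ge2L,\qquad r\ge\frac{\log(1/\epsilon)}{27L}.\tag{12}$$

In particular $\theta\le1/2$, so Lemma 3 applies.

We check the hypotheses of Lemma 4. Since $k\le\sqrt n/2$,

$$k(d+1)+2\le\frac{4k^3}L+2k+2\le\frac n2+\sqrt n+2\le n.$$

Also $N=kr\le n\log(1/\epsilon)\le S$, so $m\ge(NS)^{C_0}$.

It remains to compare $\epsilon$ with $\beta/(35kK)$. We have $\rho^{k-1}\le e^{1+3\theta k}=em^3$ and $m\ge512S^2\ge512k^2$. By (6),

$$\delta\ge m^{-4},\qquad\beta\ge\delta^{2r-1}\ge m^{4-8r},\qquad35kK\le m^{r+2}.$$

The last inequality gives $K\le m^{9r}\le1/\epsilon$. Together they give $\beta/(35kK)\ge m^{2-9r}>\epsilon$. By Lemma 4, more than $kr/2-1\ge kr/4$ main iterations are needed, and (12) completes the proof. □

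For exact solution the size of $\beta$ is irrelevant, and a one-dimensional dictionary suffices.

**Theorem 3.4** *Let $n\ge4$, $S\ge n\log K$ and $K\ge S^C$.*

*(i) A scheme with $S$-bit messages and accuracy zero on normalized problems with simple recourse, $n$ first-stage variables and at most $K$ scenarios needs at least $n\log K/(C\log S)$ main iterations.*

*(ii) A streaming algorithm with $S$ bits of memory needs at least as many passes to solve linear programs with $n$ variables and at most $K$ constraints with probability $2/3$.*

*Both statements hold for rational data with $O(n\log K)$ bits per entry.*

**Proof:** Let $m=2S^{2C_0}$, $d=1$ and $w_i=i/m$. Then (5) holds with $\gamma=m^{-2}$ and $\kappa=m^2$. Take $k=\lfloor n/2\rfloor-1\ge n/5$, and let $r$ be the largest odd integer with $m^{r+1}\le K$. For large $C$ we have $K\ge m^6$, so $r\ge5$ and $r\ge\log K/(2\log m)$. Moreover,

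$$2k+2\le n,\qquad(k+2)m^r\le K,\qquad kr\le S.$$

Lemma 4 now gives (i).

For (ii), use the linear program

$$\min\Big\{\sum_{t=0}^k\zeta_t:\ \zeta_t\ge\ell(v)\ \text{ for all }t\text{ and all pieces }\ell\text{ of }g_t\Big\},$$

with the constraints for even $t$ listed first. By Theorem 3.1, every optimal solution has $s=(-1)^{z_N}$. The proof of Lemma 1 applies, with the memory contents as messages.

Finally, $\delta$ and the weights $\alpha_{t,l}$ are rational with $O(k\log m)$ bits. The coefficients of the pieces are polynomials of degree less than $2r$ in $\delta$. By (6) and (7), they have $O(rk\log m)=O(n\log K)$ bits. □

Part (ii) matches the streaming version [4] of Clarkson's algorithm up to a constant factor, in $n$, $K$ and $S$ simultaneously, once $S\ge(n\log K)^C$.

The construction also applies when the expectation in (1) is replaced by a maximum.

**Theorem 3.5** *Let $0<\epsilon\le1/C$ and $n\ge C\epsilon^{-2}\log(S/\epsilon)$. Consider the problems*

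$$\min\Big\{\max_{j\le K}\,(h_j+T_jx)_+:\ x\in\mathbb R^n,\ \|x\|\le1\Big\}$$

*with $\|T_j\|\le1$ and $K\le(S/\epsilon)^C$. A scheme with $S$-bit messages and accuracy $\epsilon$ on these problems needs at least $\epsilon^{-2/3}/C$ main iterations.*

**Proof:** Take $k=\lfloor(7300\epsilon)^{-2/3}\rfloor$. Choose $r$, $m$ and the dictionary in terms of $k$ as in Theorem 3.2. Then $\beta\ge1/52$ and $k(d+1)+2\le n$.

Let $F(v,\zeta)$ be the maximum of $\frac1{k+1}\sum_t\zeta_t$ and all the functions $\ell(v)-\zeta_t$, where $\ell$ is a piece of $g_t$. Then $F(v^*,\zeta^*)=0$, and

$$0\le G(v)=\sum_t\big(g_t(v)-\zeta_t\big)+\sum_t\zeta_t\le2(k+1)F(v,\zeta).$$

In particular $F\ge0$. Hence $F(7\sqrt k\,x)/(35\sqrt k)$ is an objective of the stated form, and its optimal value is zero by (11). At an $\epsilon$-optimal point, $G\le140k^{3/2}\epsilon<\beta$. The proof of Lemma 1 shows that more than $k/2-1$ main iterations are needed. □

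The exponent $2/3$ agrees with the number of full evaluations in the method of Carmon et al. [5], who also prove the corresponding lower bound for oracle methods.

Theorem 3.2 has a consequence for the smoothed problem as well. With smoothing parameter $\mu=\epsilon$, the approximation in [1] is within $\epsilon/2$ of $f$, and its gradient is Lipschitz continuous with constant $L_\mu=1/\epsilon$. In the dimensions covered by the theorem, minimizing it to accuracy $\epsilon/2$ therefore takes $\Omega(\sqrt{L_\mu/\epsilon})$ main iterations. So replacing Nesterov's scheme by a Newton-type method cannot improve the worst-case order. At high accuracy we do not determine the optimal dependence on $n$. Up to logarithmic factors, Theorem 3.3 gives $n^{1/3}$, while interior-point methods [10, 11] achieve $n^{1/2}$.
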